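# Linear time algorithms for the minimum cost sum of root-leaf distance interdiction problem on trees with one or laminar cardinality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum of root-leaf distance (SRD) measures the congestion of a supply network that forms a rooted tree. We study the problem (MCSDIPTC) of raising the SRD to a given value at minimum cost by upgrading at most $N$ of the $n$ edges. Li, Guan, Zhang, Yin and Pardalos solved it in $O(Nn^2)$ time under the weighted $l_\infty$ norm and in $O(n\log n)$ time under the weighted bottleneck Hamming distance. We give deterministic $O(n)$ time algorithms for both measures, which is optimal. We obtain the same bound when the number of upgraded edges is limited in every set of a laminar family, for instance in every subtree at once. The family is given by its inclusion tree, and all bounds count arithmetic operations and comparisons at unit cost.

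**Keywords** Network interdiction · Tree · $l_\infty$ norm · Bottleneck Hamming distance · Prune and search · Laminar matroid

**Mathematics Subject Classification** 90C27 · 90C35

## 1 Introduction

An attacker who wants to slow down a supply or rescue network can seldom close its roads, but can often make some of them more congested. When all traffic runs between one facility and several terminals, the network is a rooted tree, and the total length of the routes measures the damage. The attacker wants to spend little effort on any single road and can act on only a limited number of roads. That number may be limited in each region and subregion as well as overall.

Let $T=(V,E,w,u,c)$ be a tree with root $s$, leaf set $Y$ and $n$ edges. An edge $e$ has a weight $w(e)\ge0$, an upper bound $u(e)\ge w(e)$ and a cost $c(e)>0$. Write $P_t$ for the path from $s$ to $t\in Y$. The SRD is $w(T):=\sum_{t\in Y}\sum_{e\in P_t}w(e)$. For a new weight vector $\tilde w$, let $E(\tilde w):=\{e:\tilde w(e)\ne w(e)\}$. Its cost $C(\tilde w)$ is either the weighted $l_\infty$ norm or the weighted bottleneck Hamming distance,

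$$C_\infty(\tilde w):=\max_{e\in E}c(e)(\tilde w(e)-w(e)),\qquad C_{BH}(\tilde w):=\max_{e\in E(\tilde w)}c(e),$$

where an empty maximum is $0$. Given a value $D$ and an integer $N\ge0$, the model of [1] is

$$
\textbf{(MCSDIPTC)}\qquad
\begin{aligned}
\min\ \ &C(\tilde w)\\
\text{s.t. }\ &\tilde w(T)\ge D,\\
&|E(\tilde w)|\le N,\\
&w(e)\le\tilde w(e)\le u(e),\quad e\in E.
\end{aligned}
$$

The case $N=n$ is denoted by (MCSDIPT). A subscript $\infty$ or $BH$ indicates the measure.

We also consider regional limits. Let $\mathcal F$ be a *laminar* family of subsets of $E$, meaning that any two members are disjoint or nested. It is given by its inclusion tree, with an integer capacity $N(Z)\ge0$ for each $Z\in\mathcal F$. The problem **(MCSDIPTL)** replaces the cardinality constraint by

$$|E(\tilde w)\cap Z|\le N(Z),\qquad Z\in\mathcal F.$$

Corley and Sha (1982) [2] studied the interdiction of shortest paths by deleting edges, and Ball et al. (1989) [3] proved it $\mathcal{NP}$-hard. Zhang et al. (2021) [4] considered upgrading the edges of a tree instead, and Zhang et al. (2022) [5] introduced the SRD objective.

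Li et al. (2023) [1] added the cardinality constraint. They solved (MCSDIPTC$_\infty$) in $O(Nn^2)$ time by exchanging edges, and three related minimum cost problems in $O(n\log n)$ time. Li et al. (2024) [6] imposed a further bound on the shortest root-leaf distance and showed that a weighted version is $\mathcal{NP}$-hard. The account of this line of work by Zhang et al. (2026) [7] mentions no bound below $O(n\log n)$ for the problems of [1].

The closest algorithmic result is due to Eppstein and Hirschberg (1997) [8]. They find in linear time the parameter at which the $k$ largest of $n$ monotone *linear* functions have a prescribed sum. Here the upper bounds $u(e)$ truncate the functions, so that sum need be neither convex nor concave, and laminar constraints replace the $k$ largest by a matroid basis. For matroid constraints, the bounds from general parametric search carry an extra logarithmic factor even with linear weights; see [9].

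We know of no earlier linear time algorithm for the problems in Table 1. Our bounds are deterministic and hold in the worst case, with unit-cost arithmetic and comparisons as in [1].

**Table 1** Previous bounds and the bounds of this paper

| Problem | Bound in [1] | This paper | Reference |
|---|---|---|---|
| MCSDIPT$_\infty$ | $O(n\log n)$ | $O(n)$ | Theorem 1 |
| MCSDIPTC$_\infty$ | $O(Nn^2)$ | $O(n)$ | Theorem 1 |
| MCSDIPT$_{BH}$ | $O(n\log n)$ | $O(n)$ | Theorem 2 |
| MCSDIPTC$_{BH}$ | $O(n\log n)$ | $O(n)$ | Theorem 2 |
| MCSDIPTL$_{BH}$ | not studied | $O(n)$ | Theorem 2 |
| MCSDIPTL$_\infty$ | not studied | $O(n)$ | Theorem 3 |

These bounds are optimal. On a star with $w\equiv0$, $u\equiv1$ and $D=1$, the optimal value is $\min_ec(e)$ under the bottleneck Hamming distance, and also under the $l_\infty$ norm when $N=1$. Under the $l_\infty$ norm with $N=n$ it is $1/\sum_e(1/c(e))$. In each case all of $c$ must be read.

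Section 2 gives an elementary algorithm for (MCSDIPTC$_\infty$), in the prune-and-search style of Megiddo [10]. Section 3 treats laminar constraints under both measures. Section 4 works through an example, and Section 5 concludes.

## 2 Solve the problem (MCSDIPTC$_\infty$) under weighted $l_\infty$ norm

We first reduce all the problems to locating a threshold of a monotone function. We then locate it without sorting.

**Definition 1** [1, 5] For $e\in E$, let $L(e):=\{t\in Y:e\in P_t\}$ and

$$S(e):=|L(e)|(u(e)-w(e)),\qquad \nu(e):=\frac{|L(e)|}{c(e)},\qquad F(e):=\frac{S(e)}{\nu(e)}.$$

One traversal of $T$ computes all these numbers. Put $\Delta:=D-w(T)$. If $\Delta\le0$, then $w$ is optimal, so we assume $\Delta>0$.

### 2.1 The sub-problem with a fixed cost

Call $X\subseteq E$ *admissible* if it satisfies the cardinality constraints of the problem at hand. The largest SRD increment that $e$ can supply at cost at most $\lambda\ge0$ is

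$$g_e(\lambda):=\min\{S(e),\nu(e)\lambda\}$$

under the $l_\infty$ norm. Under the bottleneck Hamming distance, put $g_e(\lambda):=S(e)$ if $c(e)\le\lambda$, and $g_e(\lambda):=0$ otherwise. Define

$$\Phi(\lambda):=\max\Big\{\sum_{e\in X}g_e(\lambda):X\text{ admissible}\Big\}.$$

Let $b_0:=\max_eF(e)$ under the first measure and $b_0:=\max_ec(e)$ under the second.

**Lemma 1** *If $\Phi(b_0)<\Delta$, the problem is infeasible. Otherwise its optimal value is $\lambda^*:=\min\{\lambda:\Phi(\lambda)\ge\Delta\}\in(0,b_0]$. If $X^*$ attains $\Phi(\lambda^*)$, an optimal solution is*

$$\tilde w(e)=\begin{cases}w(e)+g_e(\lambda^*)/|L(e)|,&e\in X^*,\\ w(e),&\text{otherwise.}\end{cases}\tag{1}$$

*Proof* The function $\Phi$ is non-decreasing and right-continuous, vanishes at $0$, and is constant from $b_0$ on. We have

$$\tilde w(T)-w(T)=\sum_e|L(e)|(\tilde w(e)-w(e)).$$

If $\tilde w$ is feasible with cost $\lambda$, the term of $e$ is at most $g_e(\lambda)$ and vanishes outside the admissible set $E(\tilde w)$. Hence $\Phi(\lambda)\ge\Delta$. Conversely, (1) is feasible and costs at most $\lambda^*$. □

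Our algorithms keep an interval $(a,b)$, initially $(0,b_0)$, with $\Phi(a)<\Delta\le\Phi(b)$. They shrink it by two operations.

- A *test* at $\mu\in(a,b)$ sets $b:=\mu$ if $\Phi(\mu)\ge\Delta$, and $a:=\mu$ otherwise. A test at any other point does nothing.
- A *halving step* on a list of numbers tests a median of the entries that lie in $(a,b)$, if there are any. Afterwards at most half of those entries lie in $(a,b)$.

Medians and other order statistics are found in linear time [11].

### 2.2 An $O(n)$ time algorithm to solve the problem (MCSDIPTC$_\infty$)

Write $e\succ_\lambda f$, and say that $e$ is *higher* than $f$, if $g_e(\lambda)>g_f(\lambda)$, or if the values are equal and $e$ has the smaller index.

**Definition 2** Relative to $(a,b)$, an edge $e$ is *red* if $F(e)\le a$ and *blue* if $F(e)\ge b$. Otherwise it is *uncoloured*.

On $(a,b)$ we have $g_e(\lambda)=S(e)$ for red edges and $g_e(\lambda)=\nu(e)\lambda$ for blue edges. Colours persist when the interval shrinks. Edges of one colour keep their relative order throughout $(a,b)$. So do a red edge $e$ and a blue edge $f$, unless $S(e)/\nu(f)\in(a,b)$.

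We maintain a set $A\subseteq E$, an integer $0\le k\le|A|$ and numbers $\alpha,\gamma$ such that, for all $\lambda\in(a,b)$,

$$\Phi(\lambda)=\alpha+\gamma\lambda+\big(\text{sum of the $k$ largest values }g_e(\lambda),\ e\in A\big).\tag{2}$$

A test then takes $O(|A|)$ time.

**Lemma 2** *Let $m:=|A|\ge1$. In $O(m)$ time, with at most three tests, we can find a set $G$ of $\lceil m/8\rceil$ edges of one colour with the following property for every $\lambda$ in the new interval.*

*(1) If $k\le m/2$, no edge of $G$ is among the $k$ highest edges of $A$.*

*(2) If $k>m/2$, every edge of $G$ is among them.*

*Proof* Put $x:=\lceil m/8\rceil$. Make two halving steps on the numbers $F(e)$, $e\in A$. The number of coloured edges in $A$ is now at least

$$\lceil3m/4\rceil\ge2x-1+\lfloor m/2\rfloor.\tag{3}$$

The inequality holds because its right side is an integer not exceeding $(3m+3)/4$. The rest of the proof refers only to these edges. Some colour has at least $x$ of them.

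**(1)** For each colour with at least $x$ edges, form the group of its $x$ lowest edges, and call the highest edge of the group its pivot. If there is only one group, take it as $G$. Otherwise test $S(e)/\nu(f)$, where $e$ is the red pivot and $f$ is the blue pivot. Their order is now constant on $(a,b)$, and we take as $G$ the group with the lower pivot.

Let $p$ be the pivot of $G$. Exactly $x$ edges of its colour are equal to or lower than $p$, and at most $x-1$ edges of the other colour are lower than $p$. By (3), at least $\lfloor m/2\rfloor\ge k$ edges are higher than $p$, and hence higher than all of $G$.

**(2)** Interchange "higher" and "lower" in part (1). Then at least $\lfloor m/2\rfloor\ge m-k$ edges are lower than all of $G$. □

> **Algorithm 1** MCSDIPTC$_\infty$
>
> 1. If $\Phi(b_0)<\Delta$, report infeasibility and stop.
> 2. Set $(a,b):=(0,b_0)$, $A:=E$, $k:=\min\{N,n\}$ and $\alpha:=\gamma:=0$.
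> 3. While $A\neq\emptyset$:
>    - Find $G$ by Lemma 2.
>    - If $k>|A|/2$, add the linear function $\sum_{e\in G}g_e(\lambda)$ to $\alpha+\gamma\lambda$ and set $k:=k-|G|$.
>    - Set $A:=A\setminus G$.
> 4. Set $\lambda^*:=(\Delta-\alpha)/\gamma$. Select the $\min\{N,n\}$ highest edges of $E$ at $\lambda^*$ as $X^*$, and return (1).

**Theorem 1** *Algorithm 1 solves (MCSDIPTC$_\infty$), and in particular (MCSDIPT$_\infty$), in $O(n)$ time.*

*Proof* By Lemma 2, each round preserves (2). At the end, $\Phi(\lambda)=\alpha+\gamma\lambda$ on $(a,b)$, and hence on $[a,b]$ by continuity. Since $\Phi(a)<\Delta\le\Phi(b)$, we have $\gamma>0$, and Line 4 computes $\lambda^*$. Optimality follows from Lemma 1.

A round takes $O(|A|)$ time and removes at least one eighth of $A$. The total time is therefore $O\big(n\sum_{i\ge0}(7/8)^i\big)=O(n)$. □

## 3 Solve the problems (MCSDIPTL$_{BH}$) and (MCSDIPTL$_\infty$) with laminar cardinality constraints

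In this section the edges of $T$ are called *elements*. A *system* on a set $A$ of $m$ elements is a laminar family on $A$ with capacities. We store it as a *constraint tree*, whose leaves are the elements and whose internal nodes are the sets. The root is $A$, with capacity $m$ if none is prescribed. We drop empty sets and merge equal sets, keeping the least capacity, so that the tree has at most $3m$ nodes.

The admissible sets are the independent sets of a matroid [12]. Its rank function $\rho$ is the value at the root of the recursion

$$\rho_e(X)=|X\cap\{e\}|,\qquad\rho_Z(X)=\min\Big\{N(Z),\sum_{Z'\text{ child of }Z}\rho_{Z'}(X)\Big\}.\tag{4}$$

A set $X$ *spans* $e$ if $\rho(X\cup\{e\})=\rho(X)$. In that case every superset of $X$ spans $e$.

Fix a total order $\succ$ on $A$. A *prefix* consists of the $j$ highest elements, for some $j\ge0$. The *greedy basis* $B$ consists of the elements that are not spanned by the elements higher than them. We use three standard facts [13].

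- $B$ is characterized by $|B\cap P|=\rho(P)$ for all prefixes $P$.
- $B$ has maximum weight among admissible sets, for any non-negative weights consistent with $\succ$.
- We may *discard* any elements outside $B$. We may also *fix* any $X\subseteq B$, which means removing $X$ and lowering each $N(Z)$ by $|X\cap Z|$. The resulting system is built in $O(m)$ time and has greedy basis $B\setminus X$.

Let $\mathrm{top}_N(X)$ be the set of the $\min\{N,|X|\}$ highest elements of $X$. By (4) and the first fact, $B$ is also the value at the root of

$$B_e=\{e\},\qquad B_Z=\mathrm{top}_{N(Z)}\Big(\bigcup_{Z'\text{ child of }Z}B_{Z'}\Big).\tag{5}$$

### 3.1 An $O(n)$ time algorithm for the sub-problem with a fixed cost

To evaluate $\Phi$ we need a greedy basis, and we cannot afford to sort. We use Chazelle's soft heaps [14], which have the following properties for any fixed $0<\varepsilon\le1/2$.

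- Creation, insertion, melding, finding a minimum and deletion take $O(1)$ amortized time.
- The structure may raise keys. An item whose key has been raised is *corrupted*. Minima refer to the current keys, which can be read by traversing the heap.
- After $m$ insertions, at most $\varepsilon m$ of the stored items are corrupted.

The next lemma is only a subroutine, and we do not claim it as a contribution. Soft heaps were used for selection in [14, 15]. As far as we recall, the idea of keeping the uncorrupted survivors of a simulated heap appears in informal work of M. Görgens. Case (2) is a deterministic form of Karger's sampling and filtering [16].

**Lemma 3** *If two elements can be compared in $O(1)$ time, the greedy basis of a system on $m$ elements can be found in $O(m)$ time.*

*Proof* Discard the elements that lie in sets of capacity zero. If any elements remain, let $m$ be their number and compute $r:=\rho(A)\ge1$ by (4).

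**(1) Suppose $r>m/44$.** Carry out (5) with soft heaps and $\varepsilon=1/88$, using each element as its own key. At a node $Z$, meld the heaps of the children and delete minima until at most $N(Z)$ items remain. The final heap holds an admissible set $I$, and $|I|=r$ by (4). More than $m/88$ of its elements are uncorrupted. We show that each such element $e$ lies in $B$.

Let $H$ consist of the elements whose last key, at deletion or at the end, is higher than $e$. Then $e\notin H$, and $H$ contains every $f\succ e$. We claim that the heap left at $Z$ contains exactly $\rho_Z(H)$ elements of $H$. By induction, it contains $\sum_{Z'}\rho_{Z'}(H)$ of them after melding. If none is deleted at $Z$, this sum is at most $N(Z)$ and the claim holds. If one is deleted, every item then in the heap has a key higher than $e$. So exactly $N(Z)$ elements of $H$ remain, and the claim again holds.

Thus $|I\cap H|=\rho(H)$, while $(I\cap H)\cup\{e\}$ is admissible. Hence $H$ does not span $e$, and $e\in B$. Fix all uncorrupted elements of $I$ and recurse.

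**(2) Suppose $r\le m/44$.** List the leaves in depth-first order, so that every set $Z$ is an interval. Group them into consecutive pairs, with at most one left over. Recursively find the greedy basis $I$ of the system restricted to the higher element of each pair. Call $Z$ *tight* if $|I\cap Z|=N(Z)$.

Discard every element that lies in a tight set $Z$ and is lower than all of $I\cap Z$. Such an element is spanned by higher elements, so it is not in $B$. One bottom-up pass and one top-down pass find all these elements.

We count the survivors. The distinct traces $I\cap Z$ of tight sets form a laminar family of non-empty subsets of $I$, so there are at most $2r$ of them. For each trace, choose the largest tight set with that trace. Each chosen set splits at most two pairs. Therefore, apart from at most $r+4r$ pairs, a pair is split by no chosen set and its higher element $p$ is not in $I$.

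Such a $p$ is spanned by the elements of $I$ higher than $p$. So some tight set $Z\ni p$ has all of $I\cap Z$ higher than $p$. The chosen set with the same trace contains both elements of the pair, and both are discarded. At most $10r+1\le m/4$ elements survive, and we recurse on them.

The running time satisfies $t(m)\le O(m)+\max\{t(87m/88),\ t(m/2)+t(m/4)\}$. Hence $t(m)=O(m)$. □

In particular, the feasibility check and the construction of (1) take $O(n)$ time. It remains to find $\lambda^*$ for a feasible instance.

### 3.2 An $O(n)$ time algorithm to solve the problem (MCSDIPTL$_{BH}$)

Order the elements by $S(e)$, breaking ties by index. Write $B(X)$ for the greedy basis of the current system restricted to $X$. We maintain a system on a set $A$ and a number $\alpha$ such that, for $\lambda\in(a,b)$,

$$\Phi(\lambda)=\alpha+\sum_{e\in B(A_\lambda)}S(e),\qquad A_\lambda:=\{e\in A:c(e)\le\lambda\}.\tag{6}$$

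> **Algorithm 2** The optimal value of MCSDIPTL$_{BH}$
>
> 1. Set $(a,b):=(0,b_0)$, $A:=E$ and $\alpha:=0$.
> 2. While $U:=\{e\in A:a<c(e)<b\}$ is non-empty:
>    - Make a halving step on the numbers $c(e)$, $e\in U$.
>    - Remove from $A$ the elements with $c(e)\ge b$, and set $K:=\{e\in A:c(e)\le a\}$.
>    - Compute $B(K)$ and $B(A)$.
>    - Discard $K\setminus B(K)$. Fix $K\cap B(A)$ and add its total $S$-value to $\alpha$.
> 3. Return $\lambda^*:=b$.

**Theorem 2** *Algorithm 2 and (1) solve (MCSDIPTL$_{BH}$), and in particular (MCSDIPTC$_{BH}$) and (MCSDIPT$_{BH}$), in $O(n)$ time.*

*Proof* **(1) Correctness.** For $\lambda\in(a,b)$ we have $K\subseteq A_\lambda\subseteq A$. An element of $K\setminus B(K)$ is spanned by higher elements of $K$, so it lies in no $B(A_\lambda)$. An element of $K\cap B(A)$ is not spanned by the higher elements of $A$, so it lies in every $B(A_\lambda)$. Hence (6) is preserved.

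No element with $a<c(e)<b$ is ever removed. At the end, therefore, no edge of $T$ has its cost in $(a,b)$. So $\Phi=\Phi(a)<\Delta$ on $[a,b)$, and $\lambda^*=b$.

**(2) Time.** Let $U'=A\setminus K$ be the value of $U$ after the halving step. Since $K\cap B(A)\subseteq B(K)$, the number of elements of $K$ that survive the round is

$$|B(K)|-|K\cap B(A)|\le|B(A)|-|K\cap B(A)|\le|U'|.$$

Thus $|A|\le2|U|$ after every round, while $|U|$ at least halves. By Lemma 3 a round takes $O(|A|)$ time, so the total is $O(n)$. □

With a single cardinality constraint, selection replaces Lemma 3 and no soft heap is needed.

### 3.3 An $O(n)$ time algorithm to solve the problem (MCSDIPTL$_\infty$)

Lemma 2 uses a single threshold that separates the chosen elements from the others, and laminar constraints do not provide one. We look instead for a test point that roughly bisects the changes of the greedy basis. As in the median algorithm of [11], this point comes from a recursive call on a sample. Exchanges between two colour classes of a matroid were studied by Gabow and Tarjan [17].

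Let $B_\lambda$ be the greedy basis for $\succ_\lambda$. Let $B_{a+}$ and $B_{b-}$ be its values just to the right of $a$ and just to the left of $b$. Lemma 3 computes them if we compare values, then one-sided slopes, then indices. The recursion requires a slightly more general problem.

**Definition 3** An instance of (SEARCH) consists of a system on $m$ elements with data $S(e)\ge0$ and $\nu(e)>0$, an interval $(a,b)$ with $a\ge0$, a target $\Delta$, and a function

$$\Psi(\lambda)=\alpha+\gamma\lambda+\sum_{e\in B_\lambda}\psi_e(\lambda)$$

that is non-decreasing on $(a,b)$. Each $\psi_e$ is either $g_e$ or a constant. The answer is $\inf\{\lambda\in(a,b):\Psi(\lambda)\ge\Delta\}$, or $b$ if this set is empty.

For $\Psi=\Phi$ on $(0,b_0)$, the answer is $\lambda^*$. Tests now use $\Psi$ in place of $\Phi$. They take $O(m)$ time and do not change the answer.

**Lemma 4** *As $\lambda$ increases in $(a,b)$, a red element can only leave $B_\lambda$, and a blue element can only enter it.*

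*Proof* If $e$ is red, $g_e$ is constant and every $g_f$ is non-decreasing. So the set $\{f:f\succ_\lambda e\}$ grows with $\lambda$. If $e$ is blue, $g_e(\lambda)/\lambda$ is constant and every $g_f(\lambda)/\lambda$ is non-increasing. So that set shrinks. In both cases, $e\in B_\lambda$ exactly when the set does not span $e$. □

Call a coloured element *settled* if it belongs to both or to neither of $B_{a+}$ and $B_{b-}$. By Lemma 4, its membership in $B_\lambda$ is constant on $(a,b)$. We can therefore fix or discard all settled elements. The function $\psi_e$ of a fixed element is linear on $(a,b)$ and is added to $\alpha+\gamma\lambda$. This leaves $\Psi$ unchanged on $(a,b)$.

The next lemma controls the error caused by sampling. Split a totally ordered ground set into two classes. For subsets $X,X'$ and an integer $h\ge1$, put

$$d_h(X,X'):=\max_{P,\,Q}\big|\,|X\cap P\cap Q|-h\,|X'\cap P\cap Q|\,\big|,$$

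where $P$ ranges over the prefixes and $Q$ over the two classes. By the triangle inequality, $d_h$ is subadditive under disjoint unions.

**Lemma 5** *For every integer $N\ge0$,*

$$d_h\big(\mathrm{top}_N(X),\mathrm{top}_{\lfloor N/h\rfloor}(X')\big)\le d_h(X,X')+h-1.$$

*Proof* Put $\delta:=d_h(X,X')$, $x_Q(P):=|X\cap P\cap Q|$ and $x'_Q(P):=h|X'\cap P\cap Q|$. Write the two truncated sets as $X\cap P_1$ and $X'\cap P_2$, where $P_i$ is a prefix, taken to be the whole ground set if nothing is cut off.

After truncation, the counts at $P$ are $\min\{x_Q(P),x_Q(P_1)\}$ and $\min\{x'_Q(P),x'_Q(P_2)\}$. It therefore suffices to prove

$$|x_Q(P_1)-x'_Q(P_2)|\le\delta+h-1.$$

This is clear if $P_1=P_2$. Otherwise let $\bar Q$ be the class other than $Q$.

**(1) Suppose $P_1\subsetneq P_2$.** For either class, $x_Q(P_1)\le x'_Q(P_1)+\delta\le x'_Q(P_2)+\delta$. Moreover $|X\cap P_1|=N\ge h|X'\cap P_2|$. Hence

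$$x'_Q(P_2)-x_Q(P_1)\le x_{\bar Q}(P_1)-x'_{\bar Q}(P_2)\le\delta.$$

**(2) Suppose $P_2\subsetneq P_1$.** For either class, $x'_Q(P_2)\le x_Q(P_1)+\delta$ in the same way. Moreover $h|X'\cap P_2|=h\lfloor N/h\rfloor\ge|X\cap P_1|-(h-1)$. Hence

$$x_Q(P_1)-x'_Q(P_2)\le x'_{\bar Q}(P_2)-x_{\bar Q}(P_1)+h-1\le\delta+h-1.\qquad\square$$

The sampling error grows with the number of constraints, so we first reduce that number. We use a tree partition in the style of Frederickson [18]. Put $\kappa:=20000$.

**Lemma 6** *Let $m\ge\kappa$. In $O(m)$ time, with at most 20 tests, we can find a set $W\subseteq A$ and a system on a set $\hat A\subseteq A\setminus W$ with the following properties on the new interval $(a,b)$.*

*(i) $|W|\le m/50$, $|\hat A|\le m/8$, and all elements outside $W$ are coloured.*

*(ii) Let $y(\lambda)$ count the blue elements of $B_\lambda\setminus W$. Let $\hat y(\lambda)$ count the blue elements in the greedy basis of the system on $\hat A$ for $\succ_\lambda$. Then $|y(\lambda)-8\hat y(\lambda)|\le m/25$ for all $\lambda\in(a,b)$.*

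*Proof* **(1) Partition the constraint tree.** Proceed bottom-up. Mark a node if it forms, together with the descendants reachable from it through unmarked nodes, a set of more than $\kappa$ nodes. These sets are disjoint, so at most $3m/\kappa$ nodes are marked. Also mark the root and all lowest common ancestors of marked nodes. There are now at most $2(3m/\kappa+1)\le8m/\kappa$ marked nodes, and none is a leaf.

Call the components formed by the unmarked nodes *clusters*. A cluster has at most $\kappa$ nodes, and the parent of its top node is marked. At most one marked node has its parent in a given cluster, since two such nodes would have their lowest common ancestor in the cluster.

**(2) Make the order inside the clusters constant.** List $S(e)/\nu(f)$ for all ordered pairs $(e,f)$ of elements in a common cluster, including $e=f$. The list has at most $\kappa m$ entries. After 20 halving steps, at most $\kappa m/2^{20}\le m/50$ of them lie in $(a,b)$. Let $W$ consist of the first elements $e$ of the corresponding pairs.

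Every element outside $W$ is coloured. Two such elements in the same cluster keep their order throughout $(a,b)$.

In the rest of the proof, $\lambda\in(a,b)$ is arbitrary, and the constructions do not depend on it. In Lemma 5 we use the order $\succ_\lambda$. One class consists of the blue elements outside $W$, and the other class consists of all remaining elements.

**(3) Delete $W$.** Apply Lemma 5 with $h=1$ along the recursion (5), with and without the leaves in $W$. Each deleted leaf contributes $1$, and internal nodes contribute nothing. So the two greedy bases are at $d_1$-distance at most $|W|\le m/50$.

**(4) Replace each cluster by at most one constraint.** Consider a cluster with top node $z$, and first suppose that a marked node $z'$ has its parent in the cluster. Along the path from $z'$ to $z$, the recursion (4) composes maps of the form $x\mapsto\min\{N(Z),x+\text{const}\}$. Consequently

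$$\rho_z(X)=\min\{p(X)+\rho_{z'}(X),\ q(X)\},$$

where $p(X)$ and $q(X)$ are the values of $\rho_z(X)$ when $\rho_{z'}$ is replaced by $0$ and by $+\infty$, respectively. Both depend only on the elements of $X$ in the cluster. If there is no such $z'$, put $p=q=\rho_z$ and read $\rho_{z'}$ as $0$.

Add the remaining elements of the cluster to $X=\emptyset$ one at a time, from highest to lowest. Each raises $p$ by $0$ or $1$, and raises $q$ by no more than it raises $p$. Indeed, if $z'$ is replaced by a sufficiently large set $J$ of new leaves, then $p(X)$ and $q(X)$ are the ranks of $X$ and $X\cup J$ in one matroid, and rank is submodular.

An element thus has one of three types: it raises neither function (type 0), only $p$ (type 1), or both (type 2). If a prefix $P$ of $A\setminus W$ contains $n_i$ elements of type $i$ from this cluster, then

$$\rho_z(P)=n_2+\min\{n_1+\rho_{z'}(P),\ q(\emptyset)\}.\tag{7}$$

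Now replace the cluster as follows.

- Drop its elements of type 0.
- Attach its elements of type 2 to the parent of $z$.
- If $z'$ exists, attach to the parent of $z$ a new node of capacity $q(\emptyset)$. Its children are $z'$ and the elements of type 1.

By (7) and induction from the bottom, every prefix keeps its rank at every marked node. The greedy basis is therefore unchanged. The new tree has at most $16m/\kappa$ internal nodes.

**(5) Sample.** At each internal node, divide the leaf children of each colour into chunks of $\kappa$ elements, allowing one smaller chunk per colour. There are at most $m/\kappa+32m/\kappa=33m/\kappa$ chunks. Sort each chunk, whose order does not depend on $\lambda$, and keep its 8th, 16th, 24th, … highest elements. The kept elements form $\hat A$, so $|\hat A|\le m/8$. Replace every capacity $N(Z)$ by $\lfloor N(Z)/8\rfloor$.

A chunk and its sample are at $d_8$-distance at most $7$. By Lemma 5, each internal node in (5) adds at most $7$. The greedy bases before and after sampling are therefore at $d_8$-distance at most

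$$7(33+16)\,m/\kappa\le m/50.$$

Together with parts (3) and (4), this proves (ii). Clusters and chunks have bounded size, so all steps take $O(m)$ time. □

> **Algorithm 3** SEARCH
>
> 1. If $m=0$, then $\Psi$ is linear. Return the answer directly.
> 2. If $m<\kappa$, make halving steps on the numbers $S(e)/\nu(f)$, $e,f\in A$, until none lies in $(a,b)$. Go to Line 5.
> 3. Apply Lemma 6, and compute $y_0:=\hat y(a+)$ and $y_1:=\hat y(b-)$.
> 4. If $y_0<y_1$, call SEARCH on the system on $\hat A$, with a copy of $(a,b)$, the function $\hat y$ and the target $(y_0+y_1)/2$. Test its answer $\mu$ in the present instance.
> 5. Fix or discard all settled elements. Call SEARCH on the remaining instance and return its answer.

**Theorem 3** *Algorithm 3 solves (SEARCH) in $O(m)$ time. Consequently, (MCSDIPTL$_\infty$) is solvable deterministically in $O(n)$ time.*

*Proof* **(1) Correctness.** Tests and the removal of settled elements preserve the answer. The call in Line 4 is a valid instance. Its functions $\psi_e$ equal $1$ for blue elements and $0$ for red elements, and $\hat y$ is non-decreasing by Lemma 4.

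**(2) Progress.** After Line 2, all elements are coloured and their order is constant, so all are settled. Suppose now that $m\ge\kappa$.

In the system on $\hat A$, exactly $y_1-y_0$ blue elements enter the greedy basis. Equally many red elements leave it, because all bases have the same size. Hence $y_1-y_0\le|\hat A|/2\le m/16$.

If $y_0<y_1$, then $\mu\in(a,b)$. The function $\hat y$ is below $(y_0+y_1)/2$ on $(a,\mu)$ and at least this value on $(\mu,b)$. So, whether or not a test is made in Line 4, $\hat y$ varies by at most $m/32$ on the resulting interval. By Lemma 6, $y$ varies there by at most

$$8\cdot\frac m{32}+\frac{2m}{25}=0.33\,m.$$

By Lemma 4, at most $0.33m$ blue elements outside $W$ are unsettled. An unsettled red element lies in $B_{a+}\setminus B_{b-}$. This set has the same size as $B_{b-}\setminus B_{a+}$, which contains only unsettled blue elements and elements of $W$. So at most $0.33m+|W|\le0.35m$ red elements are unsettled. Counting $W$ as well, at most

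$$(0.33+0.35+0.02)\,m=0.7\,m$$

elements remain after the removals in Line 5.

**(3) Time.** By Lemmas 3 and 6, the work outside the recursive calls is $O(m)$. Thus

$$t(m)\le t(m/8)+t(0.7m)+O(m).$$

Since $1/8+0.7<1$, we obtain $t(m)=O(m)$. Taking $\Psi=\Phi$ gives $\lambda^*$, and Lemmas 1 and 3 then give an optimal weight vector. □

## 4 A numerical example

We trace Algorithm 1 by hand. We have not carried out computational experiments.

**Example 1** Let the edges be $e_1=(s,v)$, $e_2=(v,t_1)$, $e_3=(v,t_2)$ and $e_4=(s,t_3)$. Take $w\equiv1$, $u=(3,7,17,21)$, $c=(1,1,2,4)$, $D=16$ and $N=2$. Then $w(T)=5$, $\Delta=11$ and

$$S=(4,6,16,20),\qquad\nu=(2,1,\tfrac12,\tfrac14),\qquad F=(2,6,32,80).$$

The instance is feasible because $\Phi(80)=36$. Table 2 shows the four rounds.

**Table 2** Execution of Algorithm 1

| Round | Tests | New $(a,b)$ | Action | $\alpha+\gamma\lambda$ | $k$ |
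|---|---|---|---|---|---|
| 1 | $\Phi(6)=10$, $\Phi(32)=24$, $\Phi(16)=14$ | $(6,16)$ | reject $e_4$ | $0$ | 2 |
| 2 | $\Phi(12)=12$ | $(6,12)$ | accept $e_2$ | $6$ | 1 |
| 3 | $\Phi(8)=10$ | $(8,12)$ | reject $e_1$ | $6$ | 1 |
| 4 | none | $(8,12)$ | accept $e_3$ | $6+\lambda/2$ | 0 |

Hence $\lambda^*=10$, and (1) gives $\tilde w=(1,7,6,1)$ with $\tilde w(T)=16$.

## 5 Conclusion and further research

We have reduced the time for (MCSDIPTC$_\infty$) from $O(Nn^2)$ to $O(n)$, and the time for the other three minimum cost problems of [1] from $O(n\log n)$ to $O(n)$. Under both cost measures, the linear bound remains valid for laminar cardinality constraints given by their inclusion tree.

Algorithm 1 needs only selection. The constants in Lemmas 3 and 6 are large, so the laminar results are mainly of theoretical interest, and a practical linear time version would be useful. Another question is whether Theorem 3 extends to piecewise linear upgrade costs, for which Lemma 4 no longer holds.

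## References

1. Li, X., Guan, X., Zhang, Q., Yin, X., Pardalos, P.M.: The sum of root-leaf distance interdiction problem with cardinality constraint by upgrading edges on trees. arXiv:2307.16392 (2023)
2. Corley, H.W., Sha, D.Y.: Most vital links and nodes in weighted networks. Oper. Res. Lett. 1, 157–160 (1982)
3. Ball, M.O., Golden, B.L., Vohra, R.V.: Finding the most vital arcs in a network. Oper. Res. Lett. 8, 73–76 (1989)
4. Zhang, Q., Guan, X., Pardalos, P.M.: Maximum shortest path interdiction problem by upgrading edges on trees under weighted $l_1$ norm. J. Glob. Optim. 79, 959–987 (2021)
5. Zhang, Q., Guan, X., Jia, J., et al.: The sum of root-leaf distance interdiction problem by upgrading edges/nodes on trees. J. Comb. Optim. 44 (2022)
6. Li, X., Guan, X., Jia, J., Pardalos, P.M.: Double interdiction problem on trees on the sum of root-leaf distances by upgrading edges. arXiv:2407.13391 (2024)
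7. Zhang, Q., Wang, Y., Li, X., Jia, J., Guan, X., Pardalos, P.M.: The restricted inverse optimal value problem on shortest path under $l_\infty$ norm on trees. arXiv:2610.23710 (2026)
8. Eppstein, D., Hirschberg, D.S.: Choosing subsets with maximum weighted average. J. Algorithms 24, 177–193 (1997)
9. Cong, Y., Xu, C., Zhou, Y.: Large-scale trade-off curve computation for incentive allocation with cardinality and matroid constraints. arXiv:2609.20699 (2026)
10. Megiddo, N.: Linear-time algorithms for linear programming in $R^3$ and related problems. SIAM J. Comput. 12, 759–776 (1983)
11. Blum, M., Floyd, R.W., Pratt, V., Rivest, R.L., Tarjan, R.E.: Time bounds for selection. J. Comput. Syst. Sci. 7, 448–461 (1973)
12. Fife, T., Oxley, J.: Laminar matroids. Eur. J. Comb. 62, 206–216 (2017)
13. Oxley, J.: Matroid Theory, 2nd edn. Oxford University Press (2011)
14. Chazelle, B.: The soft heap: an approximate priority queue with optimal error rate. J. ACM 47, 1012–1027 (2000)
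15. Kaplan, H., Kozma, L., Zamir, O., Zwick, U.: Selection from heaps, row-sorted matrices, and $X+Y$ using soft heaps. In: Symposium on Simplicity in Algorithms (2019)
16. Karger, D.R.: Random sampling and greedy sparsification for matroid optimization problems. Math. Program. 82, 41–81 (1998)
17. Gabow, H.N., Tarjan, R.E.: Efficient algorithms for a family of matroid intersection problems. J. Algorithms 5, 80–131 (1984)
18. Frederickson, G.N.: Data structures for on-line updating of minimum spanning trees, with applications. SIAM J. Comput. 14, 781–798 (1985)
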